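# Sharp Stability and Convergence of an Online Algorithm for Learning Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the global behaviour of the matrix exponentiated gradient algorithm for learning a rotation of $\mathbb R^n$. Arora and Sethares showed that its Frobenius error is non-increasing for noiseless data and step sizes $\eta\le 1/2$. We show that in Cayley coordinates each noiseless update is exactly a two-sided Kaczmarz step. Consequently every singular value of the error is non-increasing on the sharp range $\eta\le1$, and the basin of exponential convergence can be identified exactly. With a random start and random inputs, accuracy $\varepsilon$ is reached after $n\log(n/\varepsilon)/(4\eta(1-\eta))\pm O(n)$ observations. Under Gaussian noise, the last iterate attains the minimax risk with its sharp constant, from every initial rotation, at sample sizes nearly linear in $n$.

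## 1 Introduction

Aligning point-clouds and estimating attitudes both require a rotation to be recovered from pairs of vectors. When all pairs are available together, a singular value decomposition solves the problem. The online version was raised by Smith and Warmuth [10]. Hazan, Kale and Warmuth [6] obtained optimal regret for it with a randomized predictor. Arora [3] proposed a deterministic method that keeps a single rotation and moves it along a geodesic after each observation.

Arora and Sethares [4] proved that the Frobenius distance to the target is a Lyapunov function for this method when there is no noise and $\eta\le1/2$. Their theorem does not say whether the estimates converge, how fast they do so, or what noise does to them.

Later work answers such questions for related dynamics. The continuous gradient flow on $SO(n)$ is almost globally stable [9]. Berkane and Tayebi [5] solved a continuous-time attitude filter on $SO(3)$ by observing that it is linear in Cayley coordinates. Alimisis and Vandereycken [1] proved a linear rate for full-gradient descent started within geodesic distance $\pi$ of the target, whereas a random start lies at distance of order $\sqrt n$. Tripuraneni et al. [12] proved asymptotic efficiency of averaged Riemannian stochastic gradient descent, assuming that the iterates already converge to the minimizer at a prescribed rate.

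Our first contribution is an exact Cayley-coordinate formula for the discrete update in every dimension. It turns the single Lyapunov function of [4] into monotonicity of every singular value, on twice the range of step sizes. It also gives the exact basin of attraction and the convergence time with its leading constant.

The second contribution concerns Gaussian noise of total variance $\sigma^2$. From any initial rotation, including the saddle points, a suitable step schedule gives mean squared error
$$(1+o(1))\,\frac{n(n-1)\sigma^2}{2T}$$
as soon as the number of observations $T$ exceeds $n(1+\sigma^2)$ by a polylogarithmic factor. No rotation-valued estimator has a smaller leading constant.

Several ideas are borrowed. The use of Cayley coordinates follows [5] and Neretin [8], whose projection $SO(n)\to SO(n-1)$ corresponds to the case $\alpha=1/2$ of Lemma 3.2. Determinants were used to measure progress in subspace estimation by Zhang and Balzano [14], and a logarithmic barrier on $SO(3)$ appears in [5]. Once Lemma 3.2 is available, the rates in Theorem 4.2 follow standard arguments for adaptive filters [2] and the randomized Kaczmarz method [11].

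## 2 Online algorithm

Let $n\ge2$ and let $R_*\in SO(n)$ be unknown. At time $t=0,1,\dots$ the learner receives a unit vector $x_t$, predicts $\hat y_t=\hat R_tx_t$, and observes $y_t$. The data are *noiseless* if $y_t=R_*x_t$. With $\mathrm{skew}(B)=B-B^T$ and $\hat R_0\in SO(n)$, the update of [3, 4] is
$$\hat R_{t+1}=\hat R_t\exp\!\big(-2\eta_t\,\mathrm{skew}(\hat R_t^T(\hat y_t-y_t)x_t^T)\big).\tag{1}$$

Put $A_t=R_*^T\hat R_t$. When discussing one step we drop the index and mark updated quantities by a prime. Conjugating the exponent in (1) by $A$ gives
$$A'=GA,\qquad G=\exp\big(2(wp^T-pw^T)\big),\qquad p=Ax,\quad w=\eta(I-pp^T)R_*^Ty.\tag{2}$$
Write $\beta=|w|$ and, if $w\ne0$, $q=w/\beta$. Then $G$ turns $p$ towards $q$ by the angle $2\beta$ and fixes the orthogonal complement of their plane.

Define
$$\Lambda=\tfrac14(I-A)^T(I-A)=\tfrac14(2I-A-A^T),\qquad K=(A-I)(A+I)^{-1},$$
the latter when $I+A$ is invertible. If $A$ has eigenvalues $e^{i\phi_j}$, $|\phi_j|\le\pi$, then $\Lambda$ has eigenvalues $\sin^2(\phi_j/2)$. Its nonzero eigenvalues have even multiplicity because $\det A=1$. The Cayley transform $K$ is skew-symmetric, with singular values $|\tan(\phi_j/2)|$. Writing $s_j$ for the $j$th largest singular value, we therefore have
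$$s_j(R_*-\hat R)=\frac{2s_j(K)}{\sqrt{1+s_j(K)^2}}.\tag{3}$$

## 3 Linearization of updates

The first identity holds for arbitrary observations.

**Lemma 3.1.** *Let $0<r\le1$, let $I+rA$ be invertible, and let $w\neq0$. Write $H=(I-rA)(I+rA)^{-1}=P+N$ with $P$ symmetric and $N$ skew-symmetric. Let $P_2=[p\ q]^TP[p\ q]$ and $k=q^TNp$. Then*
$$\frac{\det(I+rA')}{\det(I+rA)}=(\cos\beta+k\sin\beta)^2+\sin^2\!\beta\,\det P_2.$$

*Proof.* We have $(I+rGA)(I+rA)^{-1}=I+\frac12(G-I)(I-H)$. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Then $G-I=[p\ q](e^{2\beta J}-I)[p\ q]^T$, and $H_2=[p\ q]^TH[p\ q]$ equals $P_2+kJ$. By Sylvester's identity, the ratio is the determinant of
$$\tfrac12(I+e^{2\beta J})+\tfrac12(I-e^{2\beta J})H_2=e^{\beta J}\big((\cos\beta+k\sin\beta)I-\sin\beta\,JP_2\big).$$
The claim follows from $\mathrm{tr}(JP_2)=0$. □

Without noise, the whole matrix $K$ can be followed.

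**Lemma 3.2.** *Let $y=R_*x$ and $0<\eta\le1$, and put $\ell=x^T\Lambda x=|y-\hat y|^2/4$. Then $I+A'$ is invertible if and only if $I+A$ is. In that case*
$$K'=(I-2\alpha xx^T)\,K\,(I-2\alpha xx^T)\quad\text{for a scalar }\alpha\text{ with}\quad \frac{\eta}{1+2\eta\ell}\le\alpha\le\eta.\tag{4}$$
*Moreover, with $\gamma=4\alpha(1-\alpha)$,*
$$\|K'\|_F^2=\|K\|_F^2-2\gamma|Kx|^2,\qquad \det(I+A)=(1-\gamma\ell)\det(I+A').\tag{5}$$

*Proof.* Let $\theta\in[0,\pi]$ be the angle between $x$ and $p$, so that $\ell=\sin^2(\theta/2)$ and $\beta=\eta\sin\theta$. Put $\theta'=\theta-2\beta$. If $\theta=\pi$, then $A'=A$ and $I+A$ is singular. If $\theta=0$, then $A'=A$ and $Ax=x$, and the claims hold with $\alpha=\eta$. So assume $0<\theta<\pi$, which gives $|\theta'|<\theta$.

Suppose that $K$ exists. Take the inner product of $K(p+x)=p-x$ with $p$ and use $x=\cos\theta\,p+\sin\theta\,q$. This gives $p^TKq=\tan(\theta/2)$. Lemma 3.1 with $r=1$, where $H=-K$, yields
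$$\det(I+A')\cos^2(\theta/2)=\det(I+A)\cos^2(\theta'/2).\tag{6}$$
Rotations with $I+A$ invertible are dense, so by continuity (6) also holds when $I+A$ is singular. This proves the statement on invertibility.

Now let $K$ exist, and put
$$\tau=\tan(\theta/2),\qquad \rho=\tan(\theta'/2)/\tau,\qquad \alpha=(1-\rho)/2,\qquad M=I-2\alpha xx^T.$$
We compare $K'$ with $MKM$ on vectors of the form $(A'+I)u$.

First let $u\perp x$ and $Au\perp x$. Then $Au\perp p$ as well, so $A'u=Au$. The matrix $M$ fixes $(A\pm I)u$. Hence both $K'$ and $MKM$ send $(A'+I)u$ to $(A-I)u$.

Next let $u=x$. For some unit vector $e\perp x$ we have $Ax=\cos\theta\,x+\sin\theta\,e$ and $A'x=\cos\theta'\,x+\sin\theta'\,e$. Thus $(A'+I)x$ is a nonzero multiple of $x+\rho\tau e$, and
$$K(x+\tau e)=\tau e-\tau^2x,\qquad K'(x+\rho\tau e)=\rho\tau e-\rho^2\tau^2x.$$
Since $Mx=\rho x$ and $Me=e$, the second expression equals $MKM(x+\rho\tau e)$.

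So $K'-MKM$ vanishes on a subspace of dimension at least $n-1$. It is skew-symmetric and hence has even rank, so it is zero.

To bound $\alpha$, use the subtraction formula for tangents:
$$\frac1\alpha=\frac{2\sin(\theta/2)\cos(\theta/2-\beta)}{\sin\beta}=\frac{\beta\cot\beta}{\eta}+2\ell .$$
Since $1\ge\beta\cot\beta\ge1-\beta^2/2\ge1-2\eta^2\ell$, we obtain (4).

In an orthonormal basis beginning with $x$, the update multiplies the first row and column of $K$ by $\rho$. As $1-\rho^2=\gamma$, the first identity in (5) follows. The second follows from (6), because $(1+\rho^2\tau^2)/(1+\tau^2)=1-\gamma\ell$. □

All the nonlinearity of the algorithm is thus confined to the scalar $\alpha$.

## 4 Stability of updates

The data are noiseless throughout this section. The first result contains the stability theorem of [4].

**Theorem 4.1.** *If $0<\eta_t\le1$, then for all initial rotations and all inputs,*
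$$s_j(R_*-\hat R_{t+1})\le s_j(R_*-\hat R_t),\qquad j=1,\dots,n.$$
*In particular, every unitarily invariant norm is a Lyapunov function. For each constant step size $\eta>1$, there are inputs for which $R_*$ is unstable.*

*Proof.* The outer factors in (4) have spectral norm at most one, so $s_j(K')\le s_j(K)$. By (3), the claim holds when $I+A$ is invertible, and by continuity it holds always. Unitarily invariant norms are monotone in the singular values.

For $\eta>1$, let $A_0$ rotate a single plane and take all inputs in that plane. The rotation angle evolves by $\theta\mapsto\theta-2\eta\sin\theta$. The fixed point $0$ has multiplier $1-2\eta<-1$ and is repelling. □

For the rest of this section, fix a constant step size $0<\eta<1$ and put $\bar\gamma=4\eta(1-\eta)$. By (4),
$$\gamma_t\ge\bar\gamma/3,\qquad|\gamma_t-\bar\gamma|\le8\ell_t.\tag{7}$$
For a positive semidefinite matrix $B$, let $\mu(B)$ be the sum of its two smallest eigenvalues.

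**Theorem 4.2.** *If $\det(R_*+\hat R_0)=0$, then $\|R_*-\hat R_t\|_2=2$ for all $t$, whatever the inputs. For every other initial rotation the following hold.*

*(a) For every input sequence, $\sum_t|y_t-\hat y_t|^2\le12V_0/\bar\gamma$, where $V_t=-\log\det\frac{I+A_t}2$.*

*(b) If $\mu(\sum x_tx_t^T)\ge\mu_0$ on each block of $W$ consecutive inputs, then*
$$\|R_*-\hat R_{iW}\|_F^2\le4\|K_0\|_F^2\Big(1-\frac{\bar\gamma\mu_0}{3(1+2\eta W)^2}\Big)^i.$$

*(c) If the inputs are random and $\mu(\mathbb E[x_tx_t^T\mid\text{past}])\ge\mu_0$ for all $t$, then*
$$\mathbb E\|R_*-\hat R_t\|_F^2\le4\|K_0\|_F^2\,(1-\bar\gamma\mu_0/3)^t.$$

*Proof.* By Lemma 3.2, an eigenvalue $-1$ of $A_0$ persists for all time. This is the first claim. Otherwise (5) and (7) give $V_t-V_{t+1}\ge\bar\gamma\ell_t/3$. Since $V_t\ge0$, part (a) follows.

In an eigenbasis of $B$, with eigenvalues $b_i$,
$$\mathrm{tr}(BK^TK)=\sum_{i<j}(b_i+b_j)K_{ij}^2\ge\tfrac12\mu(B)\|K\|_F^2.\tag{8}$$
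Also $\|R_*-\hat R\|_F\le2\|K\|_F$ by (3). Taking conditional expectations in (5) now proves (c).

For (b), it suffices to treat the first block. Put $a_t=|K_tx_t|$. By (4), $\|K_{t+1}-K_t\|_2=2\alpha_ta_t$, so $|K_0x_t|\le a_t+2\eta\sum_{i<t}a_i$. Hence
$$\tfrac12\mu_0\|K_0\|_F^2\le\sum_{t<W}|K_0x_t|^2\le(1+2\eta W)^2\sum_{t<W}a_t^2.$$
Summing (5) over the block gives the stated contraction. □

For independent, identically distributed inputs, the condition $\mu_0>0$ is necessary. Without it, all inputs are orthogonal to a fixed plane, and rotations of that plane cannot be observed.

**Theorem 4.3.** *Let $n\ge3$, let $\hat R_0$ be Haar distributed, and let the inputs be uniform on the sphere, all independently. Let $T_\varepsilon$ be the first time at which $\|R_*-\hat R_t\|_F\le\varepsilon$. For each $\delta>0$ there is $C=C(\eta,\delta)$ such that, for every $e^{-n}\le\varepsilon\le1$, with probability at least $1-\delta$,*
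$$\Big|T_\varepsilon-\frac{n\log(n/\varepsilon)}{4\eta(1-\eta)}\Big|\le Cn.$$

*Proof.* Constants in this proof depend only on $\eta$ and $\delta$. By Theorem 4.2(c), bounded values of $n$ are covered by enlarging $C$. So let $n$ be large.

*The initial error.* We use the following standard fact [7, Ch. 3]. For a Haar rotation, the $\lfloor n/2\rfloor$ angles $\psi_j=\pi-|\phi_j|$, one per conjugate pair, form a determinantal process on $[0,\pi]$ with symmetric kernel and intensity
$$f(\psi)=\frac1{2\pi}\Big(n-1+\frac{\sin((n-1)\psi)}{\sin\psi}\Big).$$
In particular, the number of angles in an interval has variance at most its mean.

We have $\|K_0\|_F^2=2\sum\cot^2(\psi_j/2)$ and $V_0=-2\sum\log\sin(\psi_j/2)$. Since $f\le n/\pi$, we get $\mathbb EV_0\le Cn$. The same bound shows that an angle below $a/n$ occurs with probability at most $a$, and that the angles above $a/n$ contribute at most $3n^2/a$ to $\|K_0\|_F^2$ in expectation.

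On $[\pi/(n-1),\pi/2]$ we have $f\ge(n-1)/(4\pi)$. By Chebyshev's inequality, for fixed $b>\pi$ and large $n$, some angle is at most $b/(n-1)$ with probability at least $1-4\pi/(b-\pi)$. Taking $a$ small and $b$ large, we conclude that with probability at least $1-\delta/2$,
$$\big|\log\|K_0\|_F-\log n\big|\le C.\tag{9}$$

*The decay.* Put $z_t=2|K_tx_t|^2/\|K_t\|_F^2$, so that $\|K_{t+1}\|_F^2=(1-\gamma_tz_t)\|K_t\|_F^2$. Given the past, $z_t$ is a convex combination of the squared lengths of the projections of $x_t$ on the invariant planes of $K_t$. Each of these has law $\mathrm{Beta}(1,(n-2)/2)$. Hence $z_t<1$ almost surely and, by convexity of $\log^2(1-z)$,
$$\mathbb E[z_t\mid\text{past}]=2/n,\qquad \mathbb Ez_t^2\le\mathbb E\log^2(1-z_t)\le8/(n-2)^2.$$
By (7),
$$|\log(1-\gamma_tz_t)+\bar\gamma z_t|\le\log^2(1-z_t)+8\ell_tz_t.$$

For positive semidefinite $B_1,B_2$ and uniform $x$,
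$$\mathbb E(x^TB_1x)(x^TB_2x)=\frac{\mathrm{tr}B_1\,\mathrm{tr}B_2+2\,\mathrm{tr}(B_1B_2)}{n(n+2)}\le\frac{3\,\mathrm{tr}B_1\,\mathrm{tr}B_2}{n^2}.$$
Thus $\sum_t\mathbb E\ell_tz_t\le\frac6n\sum_t\mathbb E\ell_t\le C$, by Theorem 4.2(a) and $\mathbb EV_0\le Cn$. Bounding the martingale $\sum(z_i-2/n)$ in mean square, we obtain
$$\mathbb E\Big|\log\frac{\|K_t\|_F}{\|K_0\|_F}+\frac{\bar\gamma t}n\Big|\le C\Big(1+\frac{\sqrt t}n+\frac t{n^2}\Big).\tag{10}$$

*The hitting time.* Let $t_\pm=\lfloor n(\log(n/\varepsilon)\pm B)/\bar\gamma\rfloor$, where $B$ is a constant and $n\ge e^B$. Then $0\le t_\pm\le Cn^2$. By (9), (10) and Markov's inequality, with probability at least $1-\delta$,
$$\log\|K_{t_\pm}\|_F=\log\varepsilon\mp B+O(1),$$
where the implied constant does not depend on $B$. For large $B$, (3) shows that the error exceeds $\varepsilon$ at time $t_-$ and is below $\varepsilon$ at time $t_+$. The error is monotone by Theorem 4.1, so $t_-<T_\varepsilon\le t_+$. □

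In particular, $\eta=1/2$ is asymptotically the best constant step size for noiseless data.

## 5 Noisy observations

The experiments in [4] show an error floor for constant steps and better accuracy for decreasing steps. We now quantify both effects. Assume
$$y_t=R_*x_t+\xi_t,\qquad \mathbb E[x_tx_t^T\mid\text{past}]=I/n,\qquad \xi_t\sim\mathcal N(0,\sigma^2I/n),$$
where $\sigma>0$ and $\xi_t$ is independent of $x_t$ and the past. The vector $y_t$ is used in (1) without normalization. All constants in this section are absolute.

Put
$$D=\mathrm{tr}\,\Lambda=\tfrac14\|R_*-\hat R\|_F^2,\qquad Q=\mathrm{tr}\,\Lambda^2,\qquad v=\eta\sigma^2.$$
The potential $V$ of Section 4 is infinite when $A$ has an eigenvalue $-1$. We regularize it and remove its linear part. For a constant $C_0\ge1$ chosen below, let
$$d^2=C_0v/n,\qquad\kappa=1-d^2,\qquad U=\mathrm{tr}\,u(\kappa\Lambda),\qquad u(z)=-\log(1-z)-z.$$
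When $\kappa\ge2/3$, the power series of $u$ gives
$$Q/5\le U\le Q\log(n/v).\tag{11}$$

**Lemma 5.1.** *There are constants $C_0\geq1$ and $c_0>0$ such that, if $\eta(1+\sigma^2)\le c_0$, then $\kappa\ge2/3$ and one step from any $A\in SO(n)$ satisfies*
$$\mathbb E[D'-D]=-\frac{8\eta(1-\eta)}nD+\frac{2(n-1)}n\eta v+O\Big(\eta\frac Qn+\eta v^2\Big),\tag{12}$$
$$\mathbb E[U'-U]\le-c\,\eta\,\frac Qn+C\eta v^2.\tag{13}$$

*Proof.* We choose $c_0\le1/100$ after $C_0$, small enough that $\kappa\ge2/3$. Until Step 5, all expectations are conditional on $x$. Write
$$\ell=x^T\Lambda x,\qquad m=x^T\Lambda^2x\ge\ell^2,\qquad\nu^2=\eta v/n,\qquad \mathcal E=\eta^2m+\eta v(\ell+D/n)+\eta v^2.$$
Note that $p^T\Lambda p=\ell$ and $\nu^2/d^2=\eta/C_0\le1$. By (2), $w$ is Gaussian with mean $\eta((I-A)x+2\ell p)$ and covariance $\nu^2(I-pp^T)$. In particular,
$$\mathbb E|w|^2=4\eta^2\ell(1-\ell)+(n-1)\nu^2.\tag{14}$$

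*Step 1: the change in $D$.* Let $b=(A^T-A)p$. Then $b\perp p$, $|b|^2=16(\ell-m)$, and
$$\mathbb E\,w^Tb=\eta\,x^T(I-A^2)x=8\eta(\ell-m).$$
Taking the trace in (2) gives
$$D'-D=-\sin\beta\cos\beta\;q^Tb+2\sin^2\!\beta\,(1-\ell-q^T\Lambda q).$$
This differs from $-w^Tb+2|w|^2$ by at most a constant times
$$|w|^4+(w^Tb)^2+\ell|w|^2+w^T\Lambda w.$$
The means of these four terms are at most, respectively,
$$C(\eta^4\ell^2+\eta^2v^2),\qquad64\eta^2\ell^2+16\nu^2\ell,\qquad4\eta^2\ell^2+\eta v\ell,\qquad16\eta^2m+\nu^2D.$$
Each is $O(\mathcal E)$. Therefore
$$\mathbb E[D'-D]=-8\eta(\ell-m)+2\mathbb E|w|^2+O(\mathcal E).\tag{15}$$

*Step 2: the change in $U$.* Apply Lemma 3.1 with $r=(1-d)/(1+d)$. Since $(I+rA)^T(I+rA)=(1+r)^2(I-\kappa\Lambda)$,
$$P=d(I-\kappa\Lambda)^{-1},\qquad N=\tfrac\kappa4(I-\kappa\Lambda)^{-1}(A^T-A),$$
and
$$U'-U=-2\log(F^2+Y)-\kappa(D'-D),\tag{16}$$
where $F=\cos\beta+k\sin\beta$ and $Y=\sin^2\!\beta\,\det P_2$.

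Let $\chi=(I-\Lambda)(I-\kappa\Lambda)^{-1}$, so that $0\preceq\chi\preceq I$. Then
$$N^TN=\kappa^2\Lambda\chi(I-\kappa\Lambda)^{-1},\qquad\text{and hence}\qquad P\succeq d(I+N^TN).\tag{17}$$
Put $a=Np$, $X=w^Ta=\beta k$ and $g=x^T\Lambda^2\chi x$. From (17) we get $|a|\le1/d$. Using $(I-\kappa\Lambda)^{-1}\preceq I+\Lambda/d^2$, we also get $|a|^2\le\ell+g/d^2$. As $a\perp p$, the Gaussian variable $X$ satisfies
$$\mathbb EX=2\eta\kappa\,x^T\Lambda\chi x\in[0,2\eta\ell],\qquad \tau^2:=\mathrm{Var}\,X=\nu^2|a|^2\le\min\{1,\ \nu^2\ell+\eta g/C_0\}.\tag{18}$$

*Step 3: expanding the logarithm.* Let $Z=X^2+|w|^4$. We claim that
$$\mathbb E\log(F^2+Y)\ge2\mathbb EX-\mathbb E|w|^2-C_1\mathbb EZ+\tfrac14\mathbb E\min(Y,1),\tag{19}$$
with $C_1$ independent of $C_0$.

On the event $\{|w|\le1/2,\ |X|\le1/4\}$ we have $1/2\le F\le5/4$ and $F=1+X-|w|^2/2+O(Z)$. On this event, therefore,
$$\log(F^2+Y)=2\log F+\log(1+Y/F^2)\ge2X-|w|^2-CZ+\tfrac14\min(Y,1).$$
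Off the event, $Z\ge1/16$, so the right side is nonpositive if $C\ge21$. It remains to show that the negative part of the logarithm off the event has mean $O(\mathbb EZ)$.

The Gram matrix of $Np$ and $Nq$ has trace at least $k^2$. Its determinant is at least $|a|^2k^2$, because $a\perp p$ and $p^TNq=-k$. Hence (17) gives
$$Y\ge d^2\sin^2\!\beta\,(1+k^2+|a|^2k^2).$$
For $0\le\lambda\le1$ and real $z$ we have $(\cos\beta+z)^2+\lambda z^2\ge\frac\lambda2\cos^2\beta$. Take $z=k\sin\beta$, first with $\lambda=d^2$ and then with $\lambda=d^2|a|^2$. Since $d\ge\nu$,
$$F^2+Y\ge\nu^2/2\ \text{ always},\qquad F^2+Y\ge\tau^2/4\ \text{ if }|w|\le1/2.$$
Gaussian concentration gives $\Pr(|w|>1/2)\le\exp(-1/(32\nu^2))$. Markov's inequality gives $\Pr(|X|>1/4)\le C\tau^4$. The contribution in question is thus at most
$$\exp\!\big(-1/(32\nu^2)\big)\log(2/\nu^2)+C\tau^4\log(4/\tau^2)\le C(\nu^4+\tau^2)\le C\,\mathbb EZ,$$
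where the second term is absent if $\tau=0$. This proves (19).

*Step 4: eigenvalues of $A$ near $-1$.* Let $\Pi$ be the spectral projection of $\Lambda$ for eigenvalues exceeding $1-d^2$. Then $P\succeq\Pi/(2d)$. On the kernel of $\Pi$ we have $\chi\succeq I/2$, so
$$m\le2g+|\Pi x|^2.\tag{20}$$

Suppose $|\Pi p|=|\Pi x|>0$. The rank of $\Pi$ is even, so its range contains a unit vector $e\perp p$. Comparing $P_2$ with the Gram matrix of $\Pi p$ and $\Pi q$ gives
$$\det P_2\ge|\Pi x|^2(e^Tq)^2/(4d^2).$$
The variable $e^Tw$ is Gaussian with variance $\nu^2$. So with probability at least $1/2$, both $|e^Tw|\ge\nu/2$ and $|w|\le1/2$. In that case $\sin^2\beta\ge\beta^2/2$, and $Y\ge\eta|\Pi x|^2/(32C_0)$. Therefore
$$\mathbb E\min(Y,1)\ge\eta|\Pi x|^2/(64C_0).\tag{21}$$
This bound is trivial when $\Pi x=0$.

*Step 5: combining the estimates.* Since $\chi-(I-\Lambda)=\kappa\Lambda\chi$,
$$-4\mathbb EX+8\kappa\eta(\ell-m)=-8\kappa^2\eta g.$$
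By (18), $\mathbb EZ\le\eta g/C_0+C\mathcal E$. Substituting (15), (19) and (21) into (16) gives
$$\mathbb E[U'-U]\le-\Big(8\kappa^2-\frac{2C_1}{C_0}\Big)\eta g-\frac{\eta|\Pi x|^2}{128C_0}+2d^2\,\mathbb E|w|^2+C\mathcal E.$$
Fix $C_0=\max(1,2C_1)$. By (14), $d^2\mathbb E|w|^2=O(\mathcal E)$. By (20), the right side is then at most $-c\eta m+C\mathcal E$.

Now average over $x$. The means of $\ell$ and $m$ are $D/n$ and $Q/n$. Since $D^2\le nQ$, for every $\zeta>0$ the mean of $\mathcal E$ is at most
$$(\eta+\zeta)\,\eta Q/n+(1+1/\zeta)\,\eta v^2.$$
Taking $\zeta$ and $c_0$ small proves (13). Equations (14) and (15) give (12). □

**Theorem 5.2.** *Let the step size be constant with $\eta(1+\sigma^2)\le c_0$, and put $L=\log(n/(\eta\sigma^2))$. For every $\hat R_0\in SO(n)$ and every $t\ge CnL^2/\eta$,*
$$\mathbb E\|R_*-\hat R_t\|_F^2=\frac{(n-1)\eta\sigma^2}{1-\eta}\,\big(1+O(L\eta\sigma^2)\big).$$

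*Proof.* By (11) and (13), $\mathbb EU_{t+1}\le(1-c\eta/(nL))\,\mathbb EU_t+C\eta v^2$. Also $U_0\le nL$ and $v^2\ge e^{-2L}$. Hence
$$\mathbb EU_t\le CnLv^2\qquad\text{for }t\ge CnL^2/\eta.\tag{22}$$
Let $\delta_t=\mathbb ED_t-(n-1)v/(4(1-\eta))$. From that time on, (11) and (12) give
$$|\delta_{t+1}|\le(1-4\eta/n)|\delta_t|+C\eta Lv^2.$$
Since $|\delta_t|\le n$, a further $nL/\eta$ steps give $|\delta_t|\le CnLv^2$. □

A constant step followed by harmonically decreasing steps removes this floor.

**Theorem 5.3.** *There are constants $c_2,C_2>0$ with the following property. Let $0<\varepsilon\le1/4$ and $L=\log(e+4T/\sigma^2)$, and suppose*
$$T\ge C_2\,n(1+\sigma^2)L^{11}/\varepsilon^6.$$
*Put $T_0=\lceil\varepsilon T\rceil$, $t_0=c_2\varepsilon T/L^2$ and $\eta_t=n/\big(4(t_0+(t-T_0)_+)\big)$. Then, for every $\hat R_0\in SO(n)$,*
$$\mathbb E\|R_*-\hat R_T\|_F^2\le(1+C\varepsilon)\,\frac{n(n-1)\sigma^2}{2T}.$$

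*Proof.* Put $B=T/t_0$ and $v_0=\eta_0\sigma^2=Bn\sigma^2/(4T)$. Choose $c_2\le1$ small and then $C_2$ large. The hypothesis gives $\eta_0(1+\sigma^2)\le\min(c_0,\varepsilon/2)$ and $Lv_0\le1$. Moreover $\log(n/v_0)\le L$ and $T_0\ge nL^2/(4c_2\eta_0)$. So Theorem 5.2 and (22) show that, at time $T_0$,
$$\mathbb EU\le CnLv_0^2,\qquad\mathbb ED\le Cnv_0.$$

Index the remaining iterates by $j=t_0+t-T_0$, so that the step size is $n/(4j)$. The index runs from $t_0\ge1/\varepsilon$ to a final value $j_1\in[(1-\varepsilon)T,T]$. Define $U_j$ with the value $\kappa_j$ belonging to step $j$. For $\kappa\ge2/3$ and $0\le\lambda\le1$,
$$\partial_\kappa u(\kappa\lambda)=\frac{\kappa\lambda^2}{1-\kappa\lambda}\le\frac{3u(\kappa\lambda)}{1-\kappa},$$
so $(1-\kappa)^3u(\kappa\lambda)$ is non-increasing in $\kappa$. Since $1-\kappa_j$ is proportional to $1/j$, (13) gives
$$(j+1)^{-3}\,\mathbb EU_{j+1}\le j^{-3}\big(\mathbb EU_j+Cnv_0^2/j\big).$$
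Summing and using (11), we get $\mathbb EQ_j\le CB^3nLv_0^2$ throughout.

Let $h=n(n-1)\sigma^2/8$. The mean of the error term in (12) is at most
$$\frac{CB^3nLv_0^2}{j}\le\frac h{j^2}\cdot\frac{CB^5Ln\sigma^2}T\le\frac{\varepsilon h}{j^2}.$$
Thus
$$\mathbb ED_{j+1}\le\Big(1-\frac{2-\varepsilon}j\Big)\mathbb ED_j+\frac{(1+\varepsilon)h}{j^2}.$$
For $f_j=j\,\mathbb ED_j$, this gives $f_{j+1}\le(1-\frac{1-\varepsilon}j)f_j+(1+\varepsilon)^2h/j$. Since $f_{t_0}\le Ch$ and $t_0/j_1\le2\varepsilon$,
$$f_{j_1}\le\frac{(1+\varepsilon)^2}{1-\varepsilon}h+\Big(\frac{t_0}{j_1}\Big)^{1-\varepsilon}f_{t_0}\le(1+C\varepsilon)h.$$
The final mean squared error is $4f_{j_1}/j_1$, which proves the claim. □

The constant is optimal. The following lower bound is an instance of the van Trees method with a Haar prior, as in Wahl [13]. We include the short calculation.

**Proposition 5.4.** *Let $R_*$ be Haar distributed, and let each input depend on $R_*$ only through earlier observations. Every estimator $\tilde R\in SO(n)$ based on $T$ observations satisfies*
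$$\mathbb E\|R_*-\tilde R\|_F^2\ge\frac{n(n-1)\sigma^2}{2T}\Big(1-\frac{n\sigma^2}{2T}\Big).$$

*Proof.* Denote the left side by $\mathcal R$, and put $\mathcal R_0=n(n-1)\sigma^2/(2T)$. Let $(E_i)$ be an orthonormal basis of the skew-symmetric matrices, so that $\sum E_i^2=-\frac{n-1}2I$. The score in the direction $R_*E_i$ is $S_i=\frac n{\sigma^2}\sum_t\xi_t^TR_*E_ix_t$, and
$$\sum_i\mathbb ES_i^2=\frac{n(n-1)T}{2\sigma^2}.$$

Let $f_i=\langle\tilde R,R_*E_i\rangle=\langle\tilde R-R_*,R_*E_i\rangle$. Then $\sum\mathbb Ef_i^2\le\mathcal R$. Integration by parts against Haar measure gives
$$\sum_i\mathbb Ef_iS_i=-\sum_i\mathbb E\langle\tilde R,R_*E_i^2\rangle=\frac{n-1}2\Big(n-\frac{\mathcal R}2\Big).$$
By the Cauchy–Schwarz inequality, $\mathcal R\ge\mathcal R_0(1-\mathcal R/(2n))^2\ge\mathcal R_0(1-\mathcal R/n)$. So either $\mathcal R\ge\mathcal R_0$ or $\mathcal R\ge\mathcal R_0(1-\mathcal R_0/n)$. Both imply the claim. □

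The sample size in Theorem 5.3 is also of the right order, up to logarithms. Fewer than $n-1$ observations cannot determine $R_*$ even without noise. For $T<(n-1)\sigma^2/8$, the expression $n(n-1)\sigma^2/(2T)$ exceeds the trivial bound $4n$ on the squared error.

## 6 Conclusion

An exact formula for the update in Cayley coordinates gives the stable range of step sizes, the basin of attraction and the convergence time of the algorithm. A regularized determinant extends the analysis to noisy data, where the algorithm is minimax optimal to leading order from every initial rotation. The results with noise assume isotropic inputs and Gaussian errors, and the powers of $L$ and $\varepsilon$ in Theorem 5.3 have not been optimized.
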